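# A Short Reduction for Decentralized Online Convex Optimization in Changing Environments via Exact Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the adaptive and dynamic regret guarantees of Wan (2025) for decentralized online convex optimization (D-OCO). The original proof controls two approximate consensus processes and then passes through online learning with arbitrary delays. We observe that, after a local rescaling, ordinary gossip delivers a sum to one learner and a decision to all learners *exactly*. Regret then transfers from any centralized algorithm by one application of convexity. The assumptions and the communication protocol are unchanged. For $n$ learners, spectral gap $\rho$, and horizon $T$, we obtain adaptive regret $\tilde O(n\rho^{-1/4}\sqrt{\tau\log T})$ on intervals of length $\tau$ for convex losses, and $\tilde O(n\rho^{-1/2}(\log T)^2)$ for strongly convex losses. We also obtain dynamic regret $\tilde O(n\rho^{-1/4}\sqrt{T(1+P_T)})$ against comparators of path-length $P_T$. These bounds imply the original ones, including their constants. A direct proof of the accompanying lower bound shows that our dynamic regret is optimal up to a constant factor on every network.

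**Keywords:** Online Convex Optimization, Decentralized Optimization, Gossip, Adaptive Regret, Dynamic Regret

## 1. Introduction

In decentralized online convex optimization (D-OCO), learners $1,\dots,n$, with $n\ge2$, occupy the vertices of an undirected graph. In round $t\in[T]$, learner $i$ plays a point $\mathbf x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$ and then sees a local convex loss $f_{t,i}$. Each round includes one *gossip step* with a prescribed matrix $P$: every learner $j$ offers a vector $\mathbf y_j\in\mathbb R^d$, and learner $i$ receives $\sum_jP_{ij}\mathbf y_j$. All learners are judged on the global loss $f_t=\sum_jf_{t,j}$.

Two metrics are used when the environment changes. The adaptive regret (Hazan and Seshadhri, 2009; Daniely et al., 2015) is

$$\mathrm{SAR}(T,\tau,i)=\max_{\mathcal I}\ \sup_{\mathbf u\in\mathcal K}\ \sum_{t\in\mathcal I}\big(f_t(\mathbf x_i(t))-f_t(\mathbf u)\big),$$

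where $\mathcal I$ ranges over the intervals of length $\tau$ in $[T]$. The dynamic regret (Zinkevich, 2003) is

$$\mathrm{DR}(\mathbf u(1),\dots,\mathbf u(T),i)=\sum_{t=1}^T\big(f_t(\mathbf x_i(t))-f_t(\mathbf u(t))\big),$$

and is bounded in terms of the path-length $P_T=\sum_{t=2}^T\|\mathbf u(t)-\mathbf u(t-1)\|_2$.

The main result of Wan (2025) is that centralized algorithms for these metrics can be used as black boxes in D-OCO, with the nearly optimal bounds in Table 1. In that proof, every learner proposes a decision, and accelerated gossip approximately averages both the proposals and the gradients. The two errors are carried through a separate calculation for each metric. Two further theorems remove the resulting feedback delay.

Our proof has no errors to track. Let $w_j=(P^L)_{j1}$, which is positive once $L$ reaches the diameter of the network. If every learner $j$ divides its vector by $w_j$ *before* $L$ gossip steps, learner 1 receives the exact sum. If learner 1 gossips a vector and the others start from zero, every learner $j$ recovers that vector by dividing by $w_j$ *after* $L$ steps. Hence all learners can play the same point, chosen by a centralized algorithm from exact global gradients. The spectral gap is needed only to bound the diameter.

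**Table 1:** Upper bounds for D-OCO, up to factors independent of $n,\rho,T,\tau,P_T$. The diameter $\Delta$ of the network is at most $\lceil\rho^{-1/2}\ln(2n)\rceil$.

| Metric | Losses | Wan (2025), Theorems 5–7 | Theorem 2 |
|---|---|---|---|
| Adaptive | convex | $n\rho^{-1/4}\sqrt{\tau(\log T)\log(Tn)}$ | $n\sqrt{\Delta\tau\log T}$ |
| Adaptive | strongly convex | $n\rho^{-1/2}(\log T)^2\log(Tn)$ | $n\Delta(\log T)^2$ |
| Dynamic | convex | $n\rho^{-1/4}\sqrt{T(1+P_T)\log(Tn)}$ | $n\sqrt{\Delta T(1+P_T)}$ |

The complete proof is in Appendices A–C. It imports only the regret bounds of the three centralized algorithms that Wan (2025) also uses, none of which involves a network or a delay. Two supplements reprove the lower bound and treat the case in which no learner may be singled out. Throughout, $\tilde O(\cdot)$ hides constants and logarithmic factors in $n$.

## 2. Related Work

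We recall the closest results and the origins of the ideas we use.

### 2.1. Online Convex Optimization (OCO)

With online gradient descent (OGD) as the expert, CBCE (Jun et al., 2017) has adaptive regret $O(\sqrt{\tau\log T})$ for convex losses. For strongly convex losses, EFLH (Hazan and Seshadhri, 2009; Zhang et al., 2018b) has adaptive regret $O((\log T)^2)$. Ader (Zhang et al., 2018a) has the optimal dynamic regret $O(\sqrt{T(1+P_T)})$. Our quadratic surrogate loss goes back to Hazan et al. (2007).

Letting several copies of an algorithm take turns is the method of Weinberger and Ordentlich (2002) for fixed delays, and we use it with two copies. Joulani et al. (2013) extended the method to arbitrary delays. Wan (2025, Theorems 3 and 4) analyzed that extension in changing environments, and Jacobsen et al. (2026) obtained finer delay-dependent bounds. We neither need nor reprove these results on arbitrary delays.

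### 2.2. Decentralized Online Convex Optimization (D-OCO)

Analyses of D-OCO have generally rested on approximate consensus since Yan et al. (2013). Wan et al. (2024a,b) reached nearly optimal static regret by holding decisions fixed over blocks and using accelerated gossip (Liu and Morse, 2011; Ye et al., 2023). From Wan (2025) we keep the blocks of $2L$ rounds and the freezing of the comparator within a block. We know of no earlier simplification of that proof. Qiu et al. (2026) use the same two consensus processes for exp-concave losses, and note that the gossiped decisions of Wan (2025) need a projection to be feasible. Ours need none.

Collecting data at a root and broadcasting the answer is classical when one may route along a spanning tree or choose the matrices (Dekel et al., 2012; Hendrickx et al., 2014; Scaman et al., 2017). In D-OCO, the matrix is prescribed. For a fixed matrix, Sundaram and Hadjicostis (2007) obtain exact consensus in a number of steps governed by the degree of its minimal polynomial, which can be $n$. Our division after gossip is the ratio idea of push-sum (Kempe et al., 2003). Our division before gossip resembles the gradient rescaling used for row-stochastic matrices (Mai and Abed, 2016).

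The spectral bound on the diameter is also classical (Alon and Milman, 1985), and we include the Chebyshev argument of Chung et al. (1994). Diameter-dependent regret appears in a different online model in van der Hoeven et al. (2021). Our contribution is to realize exact collection and broadcast within the D-OCO protocol, and thereby to remove the consensus analysis.

## 3. Main Results

We state the assumptions, the reduction, and the resulting guarantees in that order. The proofs follow the references.

### 3.1. Assumptions

We work under the assumptions of Wan (2025).

**Assumption 1** *Every $f_{t,i}$ is $G$-Lipschitz on $\mathcal K$. As in that paper, this is understood to include $\|\nabla f_{t,i}(\mathbf x)\|_2\le G$ for the queried gradients.*

**Assumption 2** *The set $\mathcal K$ contains $\mathbf 0$ and has diameter at most $D$.*

**Assumption 3** *For a known $\alpha\ge0$, all $t,i$, and all $\mathbf x,\mathbf y\in\mathcal K$,*

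$$f_{t,i}(\mathbf y)\ge f_{t,i}(\mathbf x)+\langle\nabla f_{t,i}(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac\alpha2\|\mathbf y-\mathbf x\|_2^2 .$$

**Assumption 4** *The matrix $P$ is symmetric, doubly stochastic, positive semidefinite, and supported on the communication graph. Its spectral gap $\rho=1-\sigma_2(P)$ is positive, where $\sigma_2(P)$ is its second largest singular value.*

We measure distances between learners in the graph whose edges are the pairs with $P_{ij}>0$, and write $\Delta$ for its diameter.

### 3.2. Our Reduction from D-OCO to OCO

We need one fact about the network.

**Lemma 1** *Under Assumption 4, $\Delta\le\lceil\rho^{-1/2}\ln(2n)\rceil$, and all entries of $P^L$ are positive for every integer $L\ge\Delta$.*

Fix an integer $L\ge\Delta$, and put $w_j=(P^L)_{j1}=(P^L)_{1j}>0$. Running $L$ gossip steps multiplies the learners' vectors by $P^L$. This gives two exact operations.

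- **Collect.** Each learner $j$ has a vector $\mathbf g_j$ and starts from $\mathbf g_j/w_j$. After $L$ steps, learner 1 holds $\sum_j(P^L)_{1j}\mathbf g_j/w_j=\sum_j\mathbf g_j$.
- **Broadcast.** Learner 1 starts from $\mathbf x$ and the others from $\mathbf 0$. After $L$ steps, learner $j$ holds $w_j\mathbf x$ and divides by $w_j$.

Divide time into blocks $\mathcal T_z=\{2(z-1)L+1,\dots,2zL\}$. All learners play a common point $\mathbf x(z)$ throughout block $z$. For each complete block, define

$$\mathbf g_j(z)=\frac1{2nL}\sum_{t\in\mathcal T_z}\nabla f_{t,j}(\mathbf x(z)),\qquad \ell_z(\mathbf x)=\Big\langle\sum_{j=1}^n\mathbf g_j(z),\,\mathbf x-\mathbf x(z)\Big\rangle+\frac\alpha2\|\mathbf x-\mathbf x(z)\|_2^2 .$$

The function $\ell_z$ is $\alpha$-strongly convex, and its gradients on $\mathcal K$ have norm at most $G+\alpha D$.

One block is just long enough for a Collect followed by a Broadcast. We therefore use two copies of a centralized algorithm $\mathcal B$. While the decision of one copy is being played, the network serves the other.

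---

**Algorithm 1** Black-Box Reduction by Exact Gossip

**Input:** $L\ge\Delta$, $\alpha$, and an OCO algorithm $\mathcal B$ whose first decision is $\mathbf 0$.

Learner 1 creates copies $\mathcal B_0,\mathcal B_1$ of $\mathcal B$. All learners set $\mathbf x(1)=\mathbf x(2)=\mathbf 0$.

In each block $z=1,2,\dots$, until round $T$, every learner $j$ plays $\mathbf x(z)$ and accumulates $\mathbf g_j(z)$. If $z\ge2$, the following steps run during the same block.

1. In the first $L$ rounds, Collect $\sum_j\mathbf g_j(z-1)$.
2. Learner 1 feeds $\ell_{z-1}$ to $\mathcal B_{(z-1)\bmod2}$ and takes its next decision as $\mathbf x(z+1)$.
3. In the last $L$ rounds, Broadcast $\mathbf x(z+1)$.

---

Each round uses one gradient query per learner and at most one gossip step on one vector in $\mathbb R^d$, as in Wan (2025). Learner $j$ can even obtain $w_j$ without knowing all of $P$, by gossiping the indicator of learner 1 during the otherwise silent first block.

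The copy $\mathcal B_b$ plays in the blocks $z\equiv b\pmod2$, and it receives $\ell_z$ before producing $\mathbf x(z+2)$. It therefore faces an ordinary OCO problem without delay. One inequality now covers both metrics.

**Theorem 1** *Let $\mathcal I=[s,q]\subseteq[T]$, and let $\mathbf u(s),\dots,\mathbf u(q)\in\mathcal K$ have path-length $P_{\mathcal I}$. For $b\in\{0,1\}$, put*

$$R_b=\sum_{z\equiv b\ (\mathrm{mod}\ 2),\ \mathcal T_z\subseteq\mathcal I}\big(\ell_z(\mathbf x(z))-\ell_z(\mathbf u(2zL))\big).$$

*Under Assumptions 1–4, every learner $i$ in Algorithm 1 satisfies*

$$\sum_{t\in\mathcal I}\big(f_t(\mathbf x_i(t))-f_t(\mathbf u(t))\big)\le2nL(R_0+R_1)+nG\min\{2L(P_{\mathcal I}+2D),\ D|\mathcal I|\}.\tag{1}$$

Here $R_b$ is the regret of $\mathcal B_b$ over some number $m_b$ of its own consecutive rounds, and $m_0+m_1\le|\mathcal I|/(2L)$. Its comparators form a subsequence of $\mathbf u(s),\dots,\mathbf u(q)$, so their path-length is at most $P_{\mathcal I}$. Any adaptive or dynamic regret bound for $\mathcal B$ can thus be substituted into (1).

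**Remark 1** The proof of (1) does not depend on how $\mathbf x(z)\in\mathcal K$ is chosen from $\ell_1,\dots,\ell_{z-2}$. Any delayed OCO algorithm may replace the two copies. In this form, Theorem 1 does the work of both Theorems 1 and 2 of Wan (2025).

### 3.3. Guarantees on Adaptive Regret and Dynamic Regret

Substituting the three centralized bounds gives the main result.

**Theorem 2** *Let Assumptions 1–4 hold, let $\lambda=\log_2(T+1)$, and run Algorithm 1 with any integer $L\ge\Delta$, for example $L=\lceil\rho^{-1/2}\ln(2n)\rceil$. The following hold for every learner $i$, every $\tau\in[T]$, and all comparators in $\mathcal K$.*

*(a) If $\alpha=0$ and $\mathcal B$ is CBCE with OGD, applied to the losses $\frac12+\frac{\ell_z}{2GD}$, then*

$$\mathrm{SAR}(T,\tau,i)\le32nGD\sqrt{L\tau}\,\big(4+\sqrt{7\lambda}\big)+4nGDL .$$

*(b) If $\alpha>0$ and $\mathcal B$ is EFLH with OGD, then*

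$$\mathrm{SAR}(T,\tau,i)\le\frac{4(G+\alpha D)^2nL}{\alpha}\,(1+7\lambda^2)+4nGDL .$$

*(c) If $\alpha=0$ and $\mathcal B$ is Ader, with each copy tuned for its number of complete blocks, then*

$$\mathrm{DR}(\mathbf u(1),\dots,\mathbf u(T),i)\le12nG\sqrt{LTD(D+P_T)} .$$

**Remark 2** These bounds imply those of Theorems 5–7 of Wan (2025) with their constants, and $2L$ need not divide $T$. That paper uses the larger value $L=\lceil(2+\sqrt2)\rho^{-1/2}\ln(T\sqrt{14n})\rceil$ and has larger additive terms. The leading terms compare as follows.

- Its Theorem 5 has $6(\tau-1)$ in place of $\tau$. For $\tau=1$, the trivial bound $nGD$ suffices.
- Its Theorem 6 has $\frac32(4G+6\alpha D)^2$ in place of $4(G+\alpha D)^2$.
- The leading term of its Theorem 7 exceeds $23nG\sqrt{LTD(D+P_T)}$.

The lower bound also has a direct proof in terms of distances.

**Theorem 3** *Suppose $\mathcal K$ contains two points at distance $D$, and at least $n/2$ learners are at distance at least $r$ from learner $i$, where $r\ge1$ is an integer. Let $C\ge0$ and $C'=\max\{C,D\}$. For every D-OCO algorithm, there are affine $G$-Lipschitz losses and comparators with $P_T\le C$ such that, in expectation if the algorithm is randomized,*

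$$\mathrm{DR}(\mathbf u(1),\dots,\mathbf u(T),i)\ge\frac{nG}{4\sqrt3}\min\Big\{DT,\ \sqrt{rTDC'/2}\Big\}.\tag{2}$$

*In particular, suppose $C\le TD$ and $n$ is even with $4\le n\le8\lceil TD/C'\rceil+8$. Then on some network satisfying Assumption 4, the lower bound for learner 1 is at least $nG\sqrt{TDC'}/(24\rho^{1/4})$.*

The last statement implies Theorem 8 of Wan (2025), since $1/24>\sqrt\pi/(32\sqrt2)$.

On an arbitrary network, take two learners at distance $\Delta$. Every learner is at distance at least $\lceil\Delta/2\rceil$ from one of them, so (2) applies to one of the two with $r=\lceil\Delta/2\rceil$. Combine this with Theorem 2(c) for $L=\Delta$ and the trivial bound $nGDT$. For convex losses and $\mathcal K$ as above, the minimax dynamic regret of the worst learner is then

$$\Theta\Big(nG\min\big\{DT,\ \sqrt{\Delta TD(D+C)}\big\}\Big)$$

on every network, with absolute constants.

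Algorithm 1 gives learner 1 a special role and divides by weights that can be exponentially small in $L$. The model permits both, but neither is needed to recover the original guarantees.

**Theorem 4** *Let $L=\lceil\rho^{-1/2}\ln(2nT)\rceil$. There is a variant of Algorithm 1 with the same communication cost in which all learners follow the same rule and the weights $w_j$ are not used. It satisfies the three bounds of Theorem 2 with $2nGD$ added.*

This $L$ is still no larger than that of Wan (2025), whose bounds each contain a spare term $8nGD$. Hence Remark 2 also applies to the variant.

## 4. Conclusion

Rescaled gossip collects and broadcasts exactly in as many rounds as the diameter of the network. This reduces D-OCO in changing environments to two ordinary OCO problems, with no consensus error and no analysis of general delays. The argument recovers the regret bounds of Wan (2025) and replaces their factor $\log(Tn)$ by $\log n$.

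## Appendix A. Proof of Lemma 1

Let $J=\mathbf 1\mathbf 1^\top/n$. We have $P\mathbf 1=\mathbf 1$, and the eigenvalues of $P$ on $\mathbf 1^\perp$ lie in $[0,1-\rho]$. Thus $P\succeq J$, so $P_{ii}\ge1/n$. Walks can therefore be padded with loops, and $(P^L)_{ij}>0$ exactly when $i$ and $j$ are within distance $L$.

Let $k=\lceil\rho^{-1/2}\ln(2n)\rceil$. The Chebyshev polynomial $Q_k$ of degree $k$ satisfies $Q_k(\cos\theta)=\cos k\theta$ and $Q_k(\cosh\theta)=\cosh k\theta$. Since $|Q_k|\le1$ on $[-1,1]$ and $1+\rho\ge\cosh\sqrt\rho$ for $0<\rho\le1$,

$$\big\|Q_k(P+\rho I)-Q_k(1+\rho)J\big\|_2\le1,\qquad Q_k(1+\rho)\ge\cosh(k\sqrt\rho)>\tfrac12e^{k\sqrt\rho}.\tag{3}$$

Our choice of $k$ gives $Q_k(1+\rho)>n$, so every entry of $Q_k(P+\rho I)$ is positive. A polynomial of degree $k$ in $P$ has a zero entry at every pair at distance greater than $k$. Hence $\Delta\le k$. ∎

## Appendix B. Proof of Theorem 1

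Let $\mathcal T_z\subseteq\mathcal I$ and $\mathbf v=\mathbf u(2zL)$. Summing Assumption 3 over the $2nL$ local losses of this block, and using $\ell_z(\mathbf x(z))=0$, gives

$$\sum_{t\in\mathcal T_z}\big(f_t(\mathbf x(z))-f_t(\mathbf v)\big)\le2nL\big(\ell_z(\mathbf x(z))-\ell_z(\mathbf v)\big).\tag{4}$$

The right sides add up to $2nL(R_0+R_1)$. What remains of the regret is one term for each $t\in\mathcal I$.

- If $t\in\mathcal T_z\subseteq\mathcal I$, the term is $f_t(\mathbf u(2zL))-f_t(\mathbf u(t))$. It is at most $nG$ times the path-length of $\mathbf u$ inside $\mathcal T_z$, so these terms total at most $2nGLP_{\mathcal I}$.
- At most $4L$ other rounds lie at the ends of $\mathcal I$. Each contributes $f_t(\mathbf x_i(t))-f_t(\mathbf u(t))\le nGD$.

The remainder is thus at most $2nGL(P_{\mathcal I}+2D)$. Every term of either kind is at most $nGD$, so the remainder is also at most $nGD|\mathcal I|$. ∎

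## Appendix C. Proof of Theorem 2

We use the following published bounds for centralized OCO on a domain of diameter at most $D$, with gradient norms at most $G'$. The algorithms are deterministic, and the bounds hold for every admissible loss sequence.

- **CBCE with OGD** (Jun et al., 2017, Theorem 2, with Hazan, 2016, Theorem 3.1). For convex losses with values in $[0,1]$, the regret on any $m$ consecutive rounds among the first $T$ is at most
$$\frac{6G'D}{\sqrt2-1}\sqrt m+8\sqrt{m(7\ln T+5)}.$$
- **EFLH with OGD** (Zhang et al., 2018b, Theorem 2 with $K=2$). For $\alpha$-strongly convex losses, the regret on any $m$ consecutive rounds among the first $T$ is at most
$$\frac{G'^2}{2\alpha}\big(k+(3k+4)\ln T\big),\qquad k=\lceil\log_2m\rceil+1.$$
- **Ader** (Zhang et al., 2018a, Theorem 4). For convex losses, horizon $m$, and comparators of path-length $p$, put $y=\sqrt{1+4p/(7D)}$ and $k=\lfloor\log_2y\rfloor+1$. The dynamic regret is at most
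$$\tfrac34G'Dy\sqrt{14m}+\tfrac12G'D\sqrt{2m}\,\big(1+2\ln(k+1)\big).$$

We substitute each bound into (1), using $\sqrt{m_0}+\sqrt{m_1}\le\sqrt{|\mathcal I|/L}$. If $m_b=0$, then $R_b=0$. In (a) and (b) the comparator is fixed, so the last term of (1) is at most $4nGDL$.

**(a)** The rescaled losses lie in $[0,1]$ and have $G'=1/(2D)$. Since $3/(\sqrt2-1)+8\sqrt5<32$, undoing the scaling gives $R_b\le16GD\sqrt{m_b}\,(4+\sqrt{7\lambda})$. Hence $2nL(R_0+R_1)\le32nGD\sqrt{L\tau}\,(4+\sqrt{7\lambda})$.

**(b)** Here $G'=G+\alpha D$, $k\le\lambda+2$, and $\lambda\ge1$. Thus $k+(3k+4)\ln T\le2+11\lambda+3\lambda^2\le2+14\lambda^2$. Hence $R_b\le(G+\alpha D)^2(1+7\lambda^2)/\alpha$, which gives (b).

**(c)** Take $\mathcal I=[T]$ and $G'=G$. Since $\ln(k+1)\le k\le2^{k-1}\le y$ and $y\ge1$,

$$R_b\le\Big(\tfrac34\sqrt{14}+\tfrac32\sqrt2\Big)GDy\sqrt{m_b}\le5G\sqrt{m_bD(D+P_T)}.$$

The first term of (1) is therefore at most $10nG\sqrt{LTD(D+P_T)}$. Bounding the minimum by the geometric mean, the second is at most $2nG\sqrt{LTD(D+P_T)}$. ∎

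## Appendix D. Proof of Theorem 3

We combine the batched random losses of Wan et al. (2024a) with the piecewise constant comparators of Zhang et al. (2018a) and Wan (2025).

Put $M=\lfloor C/D\rfloor+1$ and $k=\lceil T/(rM)\rceil$. Cut $[T]$ into batches of $r$ rounds, and group these into epochs of $k$ batches. The last batch and the last epoch may be shorter. There are at most $M$ epochs. Draw an independent uniform sign for each batch, and let $\epsilon_t$ be the sign of the batch containing $t$.

Let $\mathbf a,\mathbf b\in\mathcal K$ be at distance $D$. Give each learner $j$ at distance at least $r$ from $i$ the loss

$$f_{t,j}(\mathbf x)=\epsilon_t\frac GD\Big\langle\mathbf a-\mathbf b,\ \mathbf x-\frac{\mathbf a+\mathbf b}2\Big\rangle,$$

and give the others the zero loss. At most $r-1$ gossip steps separate the first appearance of $\epsilon_t$ from the choice of $\mathbf x_i(t)$. The two are therefore independent, and $\mathbb Ef_t(\mathbf x_i(t))=0$.

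In each epoch, let the comparator be the better of $\mathbf a$ and $\mathbf b$. Then $P_T\le(M-1)D\le C$. For an epoch of $h$ rounds, let $Y$ be the sum of $\epsilon_t$ over those rounds. The comparator's loss in that epoch is at most $-nGD|Y|/4$.

Cauchy–Schwarz gives $\mathbb EY^2\ge h^2/k$, and expanding the fourth power gives $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality,

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac h{\sqrt{3k}}.$$

Summing over epochs, some choice of signs forces regret at least $nGDT/(4\sqrt{3k})$. Now (2) follows from $k\le\max\{1,2T/(rM)\}$ and $M\ge C'/D$.

For the last statement, take the cycle with $P_{jj}=1/2$ and $P_{j,j\pm1}=1/4$. Its eigenvalues are $\cos^2(\pi l/n)$ for $0\le l<n$, so Assumption 4 holds and $\sqrt\rho=\sin(\pi/n)\ge2/n$. We may take $r=\lceil n/4\rceil$, since only $2r-1\le n/2$ learners are closer than $r$ to learner 1.

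With $x=TD/C'\ge1$, we have $n\le8x+16\le24x$. Therefore $\min\{x,r/2\}\ge n/24\ge1/(12\sqrt\rho)$, and the right side of (2) equals

$$\frac{nG\sqrt{TDC'}}{4\sqrt3}\sqrt{\min\{x,r/2\}}\ \ge\ \frac{nG\sqrt{TDC'}}{24\rho^{1/4}}.\qquad∎$$

## Appendix E. Proof of Theorem 4

As in Wan (2025), every learner now proposes a decision. We mix proposals and losses with the same symmetric matrix, so that Jensen's inequality replaces the analysis of gradient errors.

Let $W=Q_L(P+\rho I)/Q_L(1+\rho)$. The recurrence $Q_{k+1}(x)=2xQ_k(x)-Q_{k-1}(x)$ applies $W$ in $L$ gossip steps. The estimates (3) hold for every degree, and for degree $L$ they give $|W_{jk}-1/n|\le1/(nT)$. Thus $W$ is nonnegative. It is also symmetric, and $W\mathbf 1=\mathbf 1$.

Every learner $k$ alternates between its own two copies of $\mathcal B$, which propose $\hat{\mathbf x}_k(z)$. Learner $j$ plays $\mathbf x_j(z)=\sum_kW_{jk}\hat{\mathbf x}_k(z)\in\mathcal K$. The copy that proposed $\hat{\mathbf x}_k(z)$ receives the loss $\ell_{z,k}=\sum_jW_{kj}\phi_{z,j}$, where

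$$\phi_{z,j}(\mathbf x)=\Big\langle\frac1{2L}\sum_{t\in\mathcal T_z}\nabla f_{t,j}(\mathbf x_j(z))-\alpha\mathbf x_j(z),\ \mathbf x\Big\rangle+\frac\alpha2\|\mathbf x\|_2^2 .$$

The schedule is that of Algorithm 1. Collect is replaced by applying $W$ to the linear coefficients of the $\phi_{z,j}$, and Broadcast by applying $W$ to the proposals. Each $\ell_{z,k}$ is $\alpha$-strongly convex with gradient norms at most $G+\alpha D$ on $\mathcal K$. When $\alpha=0$, we also have $|\ell_{z,k}|\le GD$ on $\mathcal K$.

For $\mathbf v\in\mathcal K$, Assumption 3, Jensen's inequality, and the symmetry of $W$ give

$$\begin{aligned}\frac1{2L}\sum_{t\in\mathcal T_z}\sum_j\big(f_{t,j}(\mathbf x_j(z))-f_{t,j}(\mathbf v)\big)&\le\sum_j\big(\phi_{z,j}(\mathbf x_j(z))-\phi_{z,j}(\mathbf v)\big)\\&\le\sum_{j,k}W_{jk}\big(\phi_{z,j}(\hat{\mathbf x}_k(z))-\phi_{z,j}(\mathbf v)\big)\\&=\sum_k\big(\ell_{z,k}(\hat{\mathbf x}_k(z))-\ell_{z,k}(\mathbf v)\big).\end{aligned}$$

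Moreover, $\|\mathbf x_i(z)-\mathbf x_j(z)\|_2\le D\sum_k|W_{ik}-W_{jk}|\le2D/T$. Replacing $\mathbf x_j(z)$ by $\mathbf x_i(z)$ in all the local losses therefore costs at most $2nGD$ over the whole horizon.

Use these two estimates in place of (4) in Appendix B. This gives (1) with $2nGD$ added and with $R_b$ replaced by the average regret of the $n$ copies of parity $b$. The bounds of Appendix C apply to each copy, and hence to that average. ∎
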